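# The Triangle Inequality Forces the Curse of Dimensionality in IPM-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) with Integral Probability Metric (IPM) penalties on the marginals was proposed as a way to obtain Wasserstein-like metrics with dimension-free sample complexity. We prove that, on the $d$-dimensional torus, these two goals are incompatible for every translation-invariant IPM and all exponents. If the regularized $p$-Wasserstein cost satisfies the triangle inequality for all large penalty weights, and $d\ge3$, then the generating set of the IPM contains a Hölder ball of every order greater than two. Empirical measures therefore converge no faster than $n^{-2/d-o(1)}$. The exponent is sharp: a second-order Zolotarev penalty gives a metric for every $p\ge1$ and every weight, with rate $n^{-2/d}$ when $d\ge5$. The lower bound needs no smoothness, kernel or Hilbert space assumption on the IPM.

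## 1 Introduction

Unbalanced OT replaces the marginal constraints of the Kantorovich problem by penalties. Suitable divergence penalties (Liero et al., 2018) and the total variation penalty (Piccoli & Rossi, 2014) produce metrics over measures.

Manupriya, Nath & Jawanpuria (2022) proposed using a general IPM as the penalty. The resulting cost is dominated by a multiple of the IPM, so the Maximum Mean Discrepancy (MMD) gives it an $n^{-1/2}$ convergence rate. Their central question was whether it is also a metric. For $p>1$, their theorem requires a small weight and a ground metric bounded away from zero, which excludes continuous domains. For $p=1$, they and the journal version (Manupriya et al., 2024) assert metricity in general. That assertion is incorrect (Remark 3.5).

This paper asks how fast the convergence can be if one is free to design the IPM, subject only to the triangle inequality. For translation-invariant IPMs on the torus of dimension $d\ge5$, the best exponent is $2/d$. This is twice the exponent of the 1-Wasserstein metric (Dudley, 1969), but it still vanishes with the dimension. In particular, no choice of translation-invariant kernel makes the MMD formulations a family of metrics.

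Both bounds rest on inserting an intermediate potential between two dual potentials without increasing the norm. Intermediate potentials were used to prove triangle inequalities by Golse (2024) and Miller (2026). Our positive result combines that idea with the insertion lemma of Ilmanen (1993); see Bernard (2010) and Fathi & Zavidovique (2010). It uses a bounded version of Zolotarev's second-order metric, whose transport theory was developed by Bołbotowski & Bouchitté (2024). The main work here is the converse: the triangle inequality forces insertion, and repeated insertion generates every function of smoothness above two.

Section 2 fixes notation. Section 3 states the results and proves the positive one. Section 4 discusses their scope. The proof of the main theorem occupies Appendices A–C.

## 2 Preliminaries

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, with geodesic distance $c$. Let $\mathcal R^+(\mathcal X)$ denote the finite non-negative measures. A plan $\pi\in\mathcal R^+(\mathcal X^2)$ has mass $|\pi|$ and marginals $\pi_1,\pi_2$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$, supported in $[-2,2]$, with integral $3$.

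### 2.1 Integral Probability Metrics

**Assumption 2.1.** The generating set $G\subset\mathcal C(\mathcal X)$ is compact, absolutely convex, and has dense span.

**Assumption 2.2.** $G$ is invariant under translations.

These assumptions hold throughout. Set
$$\gamma(\mu,\nu)=\max_{f\in G}\int f\,d(\mu-\nu),\qquad \|f\|=\inf\{R>0:f\in RG\}\in[0,\infty].$$
Convolution satisfies $\|f*\rho\|\le\|f\|\,\|\rho\|_{L^1}$. Hence $w(\xi)=\|\cos 2\pi\xi\cdot x\|$ satisfies
$$w(\xi)\,|\hat f(\xi)|\le\|f\|,\qquad \xi\in\mathbb Z^d.\tag{1}$$
By density, every $w(\xi)$ is finite.

### 2.2 Optimal Transport

For $p,q\ge1$, $\lambda>0$ and $\alpha\in\{0,1-1/p\}$, define
$$U_\lambda(\mu,\nu)^q=\inf_{\pi\ge0}\ \mathcal T(\pi)^q+\lambda\gamma(\pi_1,\mu)^q+\lambda\gamma(\pi_2,\nu)^q,\qquad \mathcal T(\pi)=|\pi|^\alpha\Big(\int c^p\,d\pi\Big)^{1/p}.\tag{2}$$
The choice $\alpha=1-1/p$ is the family (5)–(6) of Manupriya et al. (2022). The choice $\alpha=0$, $p=q=2$ is their computational variant (8) with equal weights, which we call the *squared formulation*.

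A pair $(f,g)$ is *feasible* for a cost $k$ if $g(y)-f(x)\le k(x,y)$ for all $x,y$. We use the costs
$$k_r=(c/r)^p,\qquad c_\tau=\alpha\tau+\frac{c^p}{p\tau^{p-1}}.$$

Clearly $U_\lambda\le\lambda^{1/q}\gamma$. Conversely, when $U_\lambda(\mu,\nu)\le1$,
$$\Big|\int\varphi\,d(\mu-\nu)\Big|\le C\,(\|\varphi\|+\operatorname{Lip}\varphi)\,U_\lambda(\mu,\nu),\tag{3}$$
where $C$ depends on the measures only through $|\mu|$. To see this, pass from $\mu$ to $\nu$ through $\pi_1,\pi_2$, and use Hölder's inequality and $|\pi|\le|\mu|+\|1\|\gamma(\pi_1,\mu)$. Thus $U_\lambda$ is a metric exactly when it satisfies the triangle inequality.

## 3 Metricity and Sample Complexity of IPM-regularized OT

### 3.1 Case: general IPM

**Theorem 3.1.** *Let $d\ge3$ and $p,q\ge1$. Suppose $U_\lambda$ is a metric on $\mathcal R^+(\mathcal X)$ for all $\lambda\ge\lambda_0$. Then, for every $s>2$, $G$ contains a positive multiple of the unit ball of the Hölder space $C^s(\mathcal X)$.*

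*For $q>1$, metricity for an unbounded set of weights suffices. For the squared formulation, a single weight suffices.*

The last statement follows from the others, since the squared formulation satisfies $U_\lambda(a\mu,a\nu)^2=aU_{a\lambda}(\mu,\nu)^2$. The proof begins with two lemmas, both under the hypotheses of the theorem.

**Lemma 3.2 (Insertion).** *Given $M>0$ and a dyadic $t\in(0,1)$, there are $C,r_0>0$ with the following property. If $r\le r_0$, $|f|,|g|\le M$, and $(f,g)$ is feasible for $k_r$, then there is $h$ with*
$$\|h\|\le\max(\|f\|,\|g\|)+C/r$$
*such that $(f,h)$ is feasible for $t^{1-p}k_r$ and $(h,g)$ is feasible for $(1-t)^{1-p}k_r$.*

The coefficient of the maximum is exactly one, so the lemma can be iterated many times.

**Lemma 3.3.** *For every $s>2$, $w(\xi)=O((1+|\xi|)^s)$.*

These are proved in Appendices A and B. Lemma 3.3 alone does not rule out fast rates, because the convex hull of individual waves can be statistically small. Appendix C shows that insertion also combines many independent oscillations at a bounded cost, which completes the proof.

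### 3.2 Case: Zolotarev IPM

Let $G_2=\{f:\|f\|_\infty\le1,\ \operatorname{Lip}\nabla f\le1\}$.

**Theorem 3.4.** *Let $G=G_2$ and $d\ge1$. For $q=1$ and every $p\ge1$, and also for the squared formulation, $U_\lambda$ is a metric for every $\lambda>0$.*

**Proof.** Regard functions as periodic on $\mathbb R^d$. Call $u$ $\kappa$-semiconcave if $u-\kappa|x|^2/2$ is concave. We use this form of Ilmanen's lemma:

$(*)$ If $v\le u$, both $u$ and $-v$ are $\kappa$-semiconcave, $v\le M$ and $u\ge-M$, then some periodic $h$ between them has $|h|\le M$ and $\operatorname{Lip}\nabla h\le\kappa$.

Indeed, replace $u,v$ by $\min(u,M),\max(v,-M)$, and put
$$h(z)=\inf_{\mathbb EY=0}\mathbb E\big[u(z+Y)+\kappa|Y|^2/2\big].$$
This is an infimum of $\kappa$-semiconcave functions. Moreover, $h+\kappa|z|^2/2$ is the convex envelope of $u+\kappa|z|^2/2$. Hence $-h$ is $\kappa$-semiconcave and $v\le h\le u$.

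*The case $q=1$.* Young's inequality gives $\mathcal T(\pi)=\inf_{\tau>0}\{(1-1/p-\alpha)\tau+\int c_\tau\,d\pi\}$. By the minimax theorem, $U_\lambda=\inf_\tau\{(1-1/p-\alpha)\tau+J_\tau\}$, where
$$J_\tau(\mu,\nu)=\max\Big\{\int g\,d\nu-\int f\,d\mu:\ f,g\in\lambda G_2\text{ feasible for }c_\tau\Big\}.$$
For a competitor $(f,g)$ in $J_{\tau+\tau'}$, let
$$u(z)=\min_x\{f(x)+c_\tau(x,z)\},\qquad v(z)=\max_y\{g(y)-c_{\tau'}(z,y)\}.$$
Convexity gives $c_{\tau+\tau'}(x,y)\le c_\tau(x,z)+c_{\tau'}(z,y)$, so $v\le u$. The function $u$ is an infimum of translates of $f$ plus constants, so it is $\lambda$-semiconcave. The same holds for $-v$. Applying $(*)$ with $M=\kappa=\lambda$ gives $J_{\tau+\tau'}(\mu,\nu)\le J_\tau(\mu,\sigma)+J_{\tau'}(\sigma,\nu)$, and the triangle inequality follows.

*The squared formulation.* Here duality gives
$$U_\lambda(\mu,\nu)^2=\sup_{(f,g)\text{ feasible for }c^2}\ \int g\,d\nu-\int f\,d\mu-\frac{\|f\|^2+\|g\|^2}{4\lambda}.$$
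For dyadic $t$, we will find $h$ with $(f,h)$ feasible for $c^2/t$, $(h,g)$ feasible for $c^2/(1-t)$, and $\|h\|\le(1-t)\|f\|+t\|g\|$. Testing with $t(f,h)$ and $(1-t)(h,g)$ then gives
$$U_\lambda(\mu,\nu)^2\le U_\lambda(\mu,\sigma)^2/t+U_\lambda(\sigma,\nu)^2/(1-t),$$
and optimizing in $t$ finishes the proof.

By bisection, $t=1/2$ suffices. Rescale the cost to $c^2/2$ and put
$$u(z)=\min_x\{f(x)+|x-z|^2\},\qquad v(z)=\max_y\{g(y)-|y-z|^2\}.$$
Write $\operatorname{Lip}\nabla f=2a$ and $\operatorname{Lip}\nabla g=2b$, where $b\le a$ by symmetry. Then $-v$ is $(a+b)$-semiconcave. Completing squares shows that $u$ is $\frac{2a}{1+a}$-semiconcave, and that $v$ is $\frac{2b}{1-b}$-semiconcave if $b<1$.

If $\frac{2a}{1+a}\le a+b$, set $u'=u$. Otherwise $b<a\frac{1-a}{1+a}$, so $\frac{b^2}{1-b}\le\frac{a^2}{1+a}$, and we set $u'=(u+v)/2$. In both cases $u'\ge v$ is $(a+b)$-semiconcave. Since $g\le v\le u\le f$, $(*)$ applies with $M=(\|f\|_\infty+\|g\|_\infty)/2$. ∎

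**Remark 3.5.** Theorem 3.1 conflicts with Theorems 3.1–3.2 of Manupriya et al. (2022) and Corollary 4.2 of the journal version. Those statements already fail on four points. Take $\{0,0.1,0.9,1\}\subset\mathbb R$, $p=q=1$, $\lambda=2$, and the characteristic kernel with respective features
$$e_1,\qquad e_2+e_3/10,\qquad e_2-e_3/10,\qquad e_4.$$
Consecutive Dirac masses have costs at most $0.1$, $0.4$ and $0.1$. However, the pair $f=1-\mathbf 1_{\{0\}}$, $g=\mathbf 1_{\{1\}}$ is feasible and has norms $\sqrt2$ and $1$, so $U_2(\delta_0,\delta_1)\ge1$. The gap in the duality argument is that a $c$-transform need not remain in $\lambda G$.

### 3.3 Finite Sample Consequences

Let $\hat\mu_n$ be the empirical measure of $n$ independent samples from a probability measure $\mu$.

**Corollary 3.6.** *Let $d\ge5$.*

1. *Under the hypotheses of Theorem 3.1, for every $\lambda>0$ and $s>2$ there is $\kappa>0$ such that $U_\lambda(\mathrm{Leb},\nu)\ge\kappa n^{-s/d}$ for every $\nu$ with at most $n$ atoms.*
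2. *The metrics of Theorem 3.4 satisfy $\sup_\mu\mathbb E\,U_\lambda(\hat\mu_n,\mu)=O(n^{-2/d})$.*

**Proof.** For (1), partition $\mathcal X$ into $N^d\ge2n$ cubes, with $N\asymp n^{1/d}$. Place a rescaled bump of height $N^{-s}$ in each cube without an atom. The sum has bounded $C^s$ norm, vanishes on the atoms, and has integral at least a constant times $N^{-s}$. Apply Theorem 3.1 and (3).

For (2), the uniform metric entropy of $G_2$ at scale $u$ is $O(u^{-d/2})$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Dudley's chaining bound gives
$$\mathbb E\gamma(\hat\mu_n,\mu)\le C\Big(\delta+n^{-1/2}\int_\delta^1u^{-d/4}du\Big).$$
Take $\delta=n^{-2/d}$. ∎

Every MMD with a continuous kernel has rate $n^{-1/2}$. So, for $d\ge5$ and any such translation-invariant universal kernel, the triangle inequality fails for arbitrarily large weights. It fails for all large weights when $q>1$, and for every weight in the squared formulation.

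## 4 Conclusion

Within the family (2), the triangle inequality limits the convergence exponent to $2/d$. Zolotarev regularization attains this exponent for $q=1$ and for the squared formulation. The lower bound uses the torus and translation invariance. It does not decide the endpoint $s=2$, nor metricity at one prescribed weight outside the squared formulation. It also does not apply to dynamic constructions such as that of Gladin et al. (2024).

## References

Bernard, P. Lasry–Lions regularization and a lemma of Ilmanen. *Rend. Semin. Mat. Univ. Padova*, 124:221–229, 2010.

Bołbotowski, K. and Bouchitté, G. Kantorovich–Rubinstein duality theory for the Hessian. arXiv:2412.00516, 2024.

Dudley, R. M. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40:40–50, 1969.

Fathi, A. and Zavidovique, M. Ilmanen's lemma on insertion of $C^{1,1}$ functions. *Rend. Semin. Mat. Univ. Padova*, 124:203–219, 2010.

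Gladin, E., Dvurechensky, P., Mielke, A., and Zhu, J.-J. Interaction-force transport gradient flows. *NeurIPS*, 2024.

Golse, F. A duality-based proof of the triangle inequality for the Wasserstein distances. *La Matematica*, 2024.

Ilmanen, T. The level-set flow on a manifold. *Proc. Sympos. Pure Math.*, 54:193–204, 1993.

Liero, M., Mielke, A., and Savaré, G. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 211:969–1117, 2018.

Manupriya, P., Nath, J. S., and Jawanpuria, P. Integral probability metric based regularization for optimal transport. arXiv:2011.05001, version of February 2022.

Manupriya, P., Nath, J. S., and Jawanpuria, P. MMD-regularized unbalanced optimal transport. *TMLR*, 2024.

Miller, T. Metricity of separable quantum optimal transport with the Hilbert–Schmidt cost. arXiv:2609.03769, 2026.

Piccoli, B. and Rossi, F. Generalized Wasserstein distance and its application to transport equations with source. *Arch. Ration. Mech. Anal.*, 211:335–358, 2014.

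van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Proof of Lemma 3.2

It suffices to treat $t=1/2$. An inserted function lies between $g$ and $f$, so we can bisect repeatedly and add the resulting inequalities along geodesics.

**Step 1: creating a contact.** By compactness of $G$, we may lower $g$ slightly and assume $g<f$. Move both functions linearly towards their average. If the pair stays feasible throughout, take the average as $h$.

Otherwise stop at the last feasible pair. It still has $g<f$, and its maximum norm has not increased. It satisfies $g(y_*)-f(x_*)=k_r(x_*,y_*)$ for some points with
$$0<D:=c(x_*,y_*)\le Cr\le1/4.$$
Multiply both functions by $\rho=r^p/(pD^{p-1})$ and add $\alpha D$ to $g$. The pair is now feasible for $c_D$, with equality at $(x_*,y_*)$. Since $1/\rho\le C/r$, it suffices to find $h$ with $(f,h)$ and $(h,g)$ feasible for $c_{D/2}$ and $\|h\|\le\max(\|f\|,\|g\|,C_1)$, for a fixed constant $C_1$.

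**Step 2: an auxiliary pair.** Translate so that $x_*=-v/2$ and $y_*=v/2$. Let
$$f_0(x)=\sum_i\frac{v_i\sin2\pi x_i}{2\pi D\cos\pi v_i}.$$
If $z$ is the shortest representative of $y-x$, then
$$f_0(y)-f_0(x)\le\sum_i\frac{|v_i|\sin\pi|z_i|}{\pi D\cos\pi v_i},$$
with equality at $(x_*,y_*)$. As functions of $(|z_i|)_i$, the right side is concave, $c_D$ is convex, and their gradients agree at $(|v_i|)_i$. Adding a bounded constant to $f_0$ therefore gives $g_0$ such that $(f_0,g_0)$ is feasible for $c_D$, with equality at $(x_*,y_*)$. Both norms are at most a constant $C_0$ depending only on $G$. Put $C_2=p(C_0+\|1\|)$.

Let $q'$ be the exponent conjugate to $q$.

- If $q=1$, set $R=\max(\|f\|,\|g\|,\lambda_0,C_2+1)$.
- If $q>1$, replace $(f,g)$ by a minimizer of $\|f'\|^{q'}+\|g'\|^{q'}$ among $c_D$-feasible pairs with $f'\le f$ and $g'\ge g$. It exists by compactness and keeps the contact. Define $R>0$ by $2R^{q'}=\|f\|^{q'}+\|g\|^{q'}$.

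We will find $h$ with $\|h\|\le R$.

**Step 3: linearizing the triangle inequality.** For non-negative measures $a,b$ and plans $\pi,\pi'$, put
$$\Delta=\int g\,db-\int f\,da-\int c_{D/2}\,d(\pi+\pi'),$$
$$Y=2^{q-1}\gamma(\pi_1,a)^q+\gamma(\pi_2,\pi'_1)^q+2^{q-1}\gamma(\pi'_2,b)^q.$$
We claim that
$$\Delta\le2^{1/q'}R\,Y^{1/q}.\tag{4}$$

Take $\lambda=RD^{q-1}\varepsilon^{1-q}$, with $\varepsilon\to0$ along a sequence for which $U_\lambda$ is a metric. Set
$$\mu=\delta_{x_*}+\varepsilon a,\qquad \sigma=\delta_0+\varepsilon(\pi_2+\pi_1')/2,\qquad\nu=\delta_{y_*}+\varepsilon b.$$
The plans $\delta_{(x_*,0)}+\varepsilon\pi$ and $\delta_{(0,y_*)}+\varepsilon\pi'$ and the triangle inequality give
$$U_\lambda(\mu,\nu)\le D+\varepsilon\Big(\int c_{D/2}\,d(\pi+\pi')+RY/q\Big)+o(\varepsilon).\tag{5}$$

Let $\varpi$ be an $\varepsilon^2$-optimal plan for $U_\lambda(\mu,\nu)$. Write
$$|\varpi|=m,\qquad\int c^p\,d\varpi=D^pe,\qquad\gamma(\varpi_1,\mu)=\varepsilon t_1,\qquad\gamma(\varpi_2,\nu)=\varepsilon t_2.$$
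Integrating the feasibility inequality against $\varpi$ and using the contact gives
$$D\Big(\alpha(m-1)+\frac{e-1}p\Big)\ge\varepsilon\Big(\int g\,db-\int f\,da-\|f\|t_1-\|g\|t_2\Big).\tag{6}$$
The same holds for $(f_0,g_0)$. Also, $|m-1|\le\varepsilon(|a|+\|1\|t_1)$. Consequently
$$\mathcal T(\varpi)=Dm^\alpha e^{1/p}\ge D\min(1,m,e)\ge D-C_2\varepsilon(t_1+t_2)-O(\varepsilon).$$
With (5) and the convexity of $x^q$, this yields $R(t_1^q+t_2^q)\le qC_2(t_1+t_2)+O(1)$. Since $q>1$ or $R>C_2$, the $t_i$ are bounded.

It follows that $m,e=1+O(\varepsilon)$, so the left side of (6) equals $\mathcal T(\varpi)-D+o(\varepsilon)$. Therefore
$$U_\lambda(\mu,\nu)\ge D+\varepsilon\Big(\int g\,db-\int f\,da-\|f\|t_1-\|g\|t_2+\frac Rq(t_1^q+t_2^q)\Big)-o(\varepsilon).$$
By Young's inequality, the terms containing $t_1,t_2$ sum to at least $-2R/q'$. Comparing with (5) gives $\Delta\le2R/q'+RY/q$. Multiplying $a,b,\pi,\pi'$ by a common factor and optimizing proves (4).

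**Step 4: separation.** Consider the triples $(f',h,g')$ whose norms have $q'$-th power mean at most $R$, with weights $(\frac14,\frac12,\frac14)$. For $q'=\infty$ this mean is the maximum. These triples form a compact convex set.

One of them has $f'\le f$, $g'\ge g$, and both $(f',h)$ and $(h,g')$ feasible for $c_{D/2}$. Otherwise, Hahn–Banach separation from the non-positive cone would give $a,b,\pi,\pi'\ge0$ with
$$\Delta>\max_{f',h,g'}\Big\{\int f'd(\pi_1-a)+\int h\,d(\pi_1'-\pi_2)+\int g'd(b-\pi_2')\Big\}=2^{1/q'}RY^{1/q},$$
contradicting (4).

For $q=1$ we are done. For $q>1$, the pair $(f',g')$ is feasible for $c_D$, by taking geodesic midpoints. Minimality gives $\|f'\|^{q'}+\|g'\|^{q'}\ge2R^{q'}$, and hence $\|h\|\le R$. ∎

## B Proof of Lemma 3.3

Fix $s\in(2,3)$ and suppose $w(\xi)/|\xi|^s$ is unbounded. We rescale at an expensive frequency, and then build that frequency too cheaply from lower ones.

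### B.1 Rescaling

Choose $\xi_j$ maximizing this ratio over $0<|\xi|\le j$. With $K_j=|\xi_j|$ and $w_j=w(\xi_j)$,
$$K_j\to\infty,\qquad w_j/K_j^s\to\infty,\qquad w(\xi)\le(|\xi|/K_j)^sw_j\quad(0<|\xi|\le K_j).\tag{7}$$
Along a subsequence, $\xi_j/K_j\to e_1$. Extend $e_1$ to an orthonormal triple $e_1,e_2,e_3$. Choose integer vectors $\zeta_j^i$ with $\zeta_j^i/K_j\to e_i$, eventually divisible by each fixed integer, and with $\zeta_j^0:=\xi_j-\zeta_j^1\ne0$. Set
$$\Pi_jx=(\zeta_j^1\cdot x,\ \zeta_j^2\cdot x,\ \zeta_j^3\cdot x,\ \zeta_j^0\cdot x).$$

A *profile* is a continuous function $u(y,\theta)$ on $\mathbb R^3\times\mathbb R/\mathbb Z$ having an integer period in each $y_i$. For large $j$, $u\circ\Pi_j$ is a function on $\mathcal X$. A fixed nonzero frequency of a profile eventually maps to a nonzero integer frequency. Hence the integral of $u\circ\Pi_j$ tends to the mean of $u$; we call this equidistribution.

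Fix a free ultrafilter $\mathcal U$ and define
$$[u]=\sup_{\delta>0}\ \lim_{\mathcal U}\ w_j^{-1}\inf\{\|h\|:\|h-u\circ\Pi_j\|_\infty\le\delta\}.$$
This is a seminorm with values in $[0,\infty]$, lower semicontinuous under uniform convergence. Translating $x$ by $\sum a_ie_i/K_j$ changes $\Pi_jx$ by $(a,0)+o(1)$, uniformly for bounded $a$. So averaging translates in $y$ does not increase $[u]$. By (7) and (1),
$$[\cos2\pi(\omega\cdot y+n\theta+\theta_0)]\le|\omega|^s\qquad(\omega\in\mathbb Q^3,\ |\omega|<1,\ n\in\mathbb Z),\tag{8}$$
$$[u]\ge\operatorname{mean}\big(u\cos2\pi(y_1+\theta)\big).\tag{9}$$

The variable $\theta$ is only a parameter: feasibility of profiles is meant for each fixed $\theta$. Constants have seminorm zero.

**Lemma B.1.** *Let profiles $(f,g)$ be feasible for $\beta|y-y'|^p$. For dyadic $t$ and $\delta>0$, there is a profile $h$ with $[h]\le\max([f],[g])$ such that, up to an additive error $\delta$, $(f,h)$ and $(h,g)$ are feasible for $t^{1-p}$ and $(1-t)^{1-p}$ times this cost.*

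**Proof.** Take nearly norm-minimizing $\delta$-approximations of $f\circ\Pi_j$ and $g\circ\Pi_j$. For large $j$ they are feasible, up to $3\delta$, for $\beta K_j^pc^p$, since only distances $O(1/K_j)$ matter. Lemma 3.2 gives uniformly bounded $h_j$, with a norm loss $O(K_j)=o(w_j)$. By the translations above, $h_j$ lies, up to $O(\delta)$, between the pullbacks of the profiles
$$\sup_y\{g(y)-(1-t)^{1-p}\beta|y-z|^p\}\quad\text{and}\quad\inf_y\{f(y)+t^{1-p}\beta|y-z|^p\}.$$
Convolve $h_j$ with $\Phi\circ\Pi_j$, where $\Phi$ is a Fejér kernel of fixed high degree for a common period lattice. For large $j$ this kernel is a probability density, so the norm does not increase. By equidistribution, the two bounds change by at most $\delta$. The result is $v_j\circ\Pi_j$, where the $v_j$ are trigonometric polynomials of fixed degree with bounded coefficients. Take $h=\lim_{\mathcal U}v_j$. The bounds pass to $h$ by equidistribution. ∎

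Put $A(u)=\sum|\hat u(\omega,n)|\,|\omega|^s$. Call a family of $\theta$-independent profiles *negligible* if $A(u)\to0$. By (8), removing the frequencies $|\omega|\ge1$ changes such a family uniformly by $o(1)$ and leaves seminorm $o(1)$. We may thus add or subtract negligible families, with $o(1)$ errors in values and seminorms.

### B.2 Reduction to a quadratic cost in the plane

Call a profile *planar* if it is independent of the height $y_3$.

**Lemma B.2.** *Let planar profiles $(f,g)$ be feasible for $B|y-y'|^2$. For dyadic $t$ and $\delta>0$, there is a planar $h$ with $[h]\le\max([f],[g])+\delta$ and*
$$\sup_y\Big\{g(y)-\frac{B|y-z|^2}{1-t}\Big\}-\delta\le h(z)\le\inf_y\Big\{f(y)+\frac{B|y-z|^2}t\Big\}+\delta.\tag{10}$$

**Proof.** Errors $O(\delta)$ suffice, and only bounded $|y-z|$ matter in (10). Let $\vartheta:\mathbb R\to[0,1]$ be smooth, 2-periodic, 1-Lipschitz, and equal to $\operatorname{dist}(\cdot,2\mathbb Z)$ outside the $\delta'$-neighbourhood of $\mathbb Z$. Below, $\delta'$ is small and the integer $H$ tends to infinity last.

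*Case $p>1$.* Put $\beta=2B/(pD^{p-2})$ and $a=(p-1)\beta D^p$. For $Y=(0,0,D)+W$, the convex function $\beta|Y|^p-2BDY_3+a$ converges locally uniformly, as $D\to\infty$, to
$$B\big(W_1^2+W_2^2+(p-1)W_3^2\big).$$
Fix $D$ large. The profile $\ell=2BDH\vartheta(y_3/H)$ is negligible as $H\to\infty$. By this convergence, its reflection in $Y_3$, and convexity, $(f+\ell,g+\ell-a)$ is feasible up to $\delta$ for $\beta|Y|^p$.

Apply Lemma B.1 and subtract $\ell-ta$. The result is bounded independently of $\delta'$ and $H$. At heights farther than $\delta'H+D$ from $H\mathbb Z$, it satisfies (10) with error $O(\delta)$. To see this, compare with points at vertical distance $tD$ downhill and $(1-t)D$ uphill along $\ell$. Average over $y_3$, with $\delta'$ small enough.

*Case $p=1$.* Put $\beta=2BH$ and $\ell=\beta H\vartheta(y_3/H)$. Then $A(\ell)=O(H^{2-s})$. If $W$ is the planar part of $y'-y$, then
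$$\beta|y'-y|-\ell(y')+\ell(y)\ge\beta\big(\sqrt{|W|^2+H^2}-H\big)\longrightarrow B|W|^2.$$
Apply Lemma B.1 to $(f+\ell,g+\ell)$ and subtract $\ell$, obtaining a bounded $h_1$. Comparison with heights $\delta'H$ and $(1-\delta')H$ shows that $h_1$ satisfies (10), with error $O(\delta)$, when $|y_3/H-t|\le\delta'$.

By averaging translates, we can make $h_1$ $2H$-periodic in $y_3$ and $C$-Lipschitz in $(y_1,y_2,y_3/H)$, with $C$ independent of $H$. The slice $u=h_1|_{y_3=tH}$ still satisfies (10) with error $O(\delta)$. It remains to spread this slice over all heights.

Choose a 2-periodic trigonometric polynomial $\phi\ge C\operatorname{dist}(\cdot,2\mathbb Z)$ with $\phi(0)\le\delta$. Set
$$f_2=h_1(\cdot,y_3+tH)+\phi(y_3/H),\qquad g_2=h_1(\cdot,y_3+(t-1)H)-\phi(y_3/H-1).$$
Then $g_2\le u\le f_2$, with equality up to $\delta$ at heights $H$ and $0$, respectively. The pair $(u,u)$ is feasible up to $\delta$ for $C^2|W|^2/(4\delta)$.

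Repeat the construction on $(f_2,g_2)$, with this quadratic coefficient and a smaller $\delta'$. The output is bounded independently of the new $\delta'$. Vertical comparisons show that it is within $O(\delta)$ of $u$ outside the $\delta'H$-neighbourhood of $H\mathbb Z$. Average over $y_3$. ∎

### B.3 Transporting profiles

From now on, profiles are planar and depend on an integer $L\to\infty$. Constants are independent of $L$.

For smooth periodic $\phi$, let $T=\mathrm{id}+\nabla\phi$ and $Z=(1-t)\mathrm{id}+tT$. Suppose $DT\ge\kappa I$ for a constant $\kappa>0$. Define potentials by
$$\phi_\tau(x+\tau\nabla\phi(x))=\phi(x)+\tau|\nabla\phi(x)|^2/2.$$
Call $T$ *cheap* if $\phi_0,\phi_t,\phi_1$ are negligible.

**Lemma B.3.** *Let $T$ be cheap and $g\circ T\le u\le f$, with $u$ uniformly Lipschitz. For each $\eta>0$ and all large $L$, there is $h$ with*
$$[h]\le\max([f],[g])+\eta,\qquad g\circ T-\eta\le h\circ Z\le f+\eta.$$

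**Proof.** Strong convexity gives
$$\phi_0(x)+|x-y|^2/2-\phi_1(y)\ge\kappa|x-T^{-1}y|^2/2.$$
So, for a large constant $B$, $(f+B\phi_0,g+B\phi_1)$ is feasible up to $\eta/2$ for $B|x-y|^2/2$. Apply Lemma B.2, compare the points $x,Zx,Tx$, and subtract $B\phi_t$. ∎

Fix a large $m$ and set
$$\Psi(\tau)=\chi(100m\tau/L)\,\big(1+\cos2\pi(\tau+\theta)\big)\ge0.$$
Formulas below are given on the cell $[-L/2,L/2]\times[-P/2,P/2]$ and extended periodically. The integer $P\ge L$ is specified in Section B.5.

Let $e$ be a unit vector. The *initial waves* are
$$\Psi(y\cdot e/m)\,\chi(y\cdot e^\perp/S),\tag{11}$$
where either $S$ is a small fixed multiple of $L$, or $e=(1,0)$ and $L\le S\le P/4$. Their Fourier coefficients are samples of rescaled Schwartz functions centred at $\omega=0,\pm e/m$. Comparison with integrals bounds the sum of their moduli by an absolute constant, and shows that they concentrate at these centres as $L\to\infty$. By (8), each initial wave is uniformly within $o(1)$ of a profile of seminorm at most
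$$R:=C_0m^{-s},$$
where $C_0$ is absolute.

Let $u$ be uniformly Lipschitz and $b\ge0$ negligible. Call $(u,b)$ *realized* if, for every $\eta>0$, there is $C$ such that for all large $L$ some $h$ satisfies
$$[h]\le R+\eta,\qquad|h-u|\le\eta+Cb.$$
Initial waves are realized with $b=0$. Applying Lemma B.3 to $h_0+Cb_0+\eta$ and $h_1-Cb_1-\eta$ gives the following rule.

**Transport rule.** If $(u_0,b_0)$ and $(u_1,b_1)$ are realized, $T$ is cheap, and $u_1\circ T=u_0$, then
$$\big(u_0\circ Z^{-1},\ (b_0+b_1\circ T)\circ Z^{-1}\big)$$
is realized, provided its second entry is negligible.

### B.4 Shortening a wave along a line

**Lemma B.4.** *For every $a\in(0,m]$, unit vector $e$ and small $\delta>0$, there is a realized pair $(u,b)$ such that, in the cell:*

1. *$u(\tau e)=\Psi(\tau/a)$;*
2. *$b=L^2\beta(y/L)$ for a fixed smooth $\beta\ge0$ vanishing on $\mathbb Re$;*
3. *both are supported within $\delta L$ of $\{\tau e:|\tau|\le L/50\}$.*

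**Proof.** For $a=m$, use (11). We show that the statement for $a$ implies it for $a\cos\sigma$, whenever $\sigma$ is below an absolute constant. Finitely many such steps reach any value.

Put $e_\pm=e\cos\sigma\pm e^\perp\sin\sigma$. Choose a symmetric matrix $Q=I+O(\sigma)$ with $Qe_-=e_+$. Let $t=1/2$ and
$$\phi(y)=\tfrac12\chi(8|y|/L)\,y\cdot(Q-I)y.$$
Then $DT\ge I/2$, and $T=Q$ on $|y|\le L/8$. Every profile $L^2\beta(y/L)$, with $\beta$ fixed, smooth and supported inside the unit cell, has $A=O(L^{2-s})$. In particular, $T$ is cheap.

Take pairs $(u_\pm,b_\pm)$ for $a$ and $e_\pm$, with a much smaller $\delta$. The Lipschitz functions $u_+\circ T$ and $u_-$ agree on $\mathbb Re_-$. Their difference is therefore at most $\eta+C_\eta b'$, where $b'$ is $(y\cdot e_-^\perp)^2$ times a cutoff, at scale $L$, around their supports. Thus $(u_+\circ T,b_-+b')$ is realized.

Apply the transport rule to this pair and $(u_+,b_+)$. The maps are linear on all the supports, and $Z(\tau e_-)=\tau e\cos\sigma$ there. The output has the three properties. ∎

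### B.5 Widening the line

Set $\epsilon=(s-2)/6$. Fix an integer $k$ with $((k-1)\epsilon-1)(s-2)>25$ and a dyadic $t\in[\frac1{4km},\frac1{2km}]$. Define
$$a_i=m-(m-1)(1-t)^{i-k},\qquad W_i=L^{i\epsilon},\qquad W=W_{k-1},\qquad P=\lceil10L^4W\rceil.$$
Then $a_0>0$, $a_{i+1}=(1-t)a_i+tm$, and $a_k=1$. We show that the pairs
$$u_i=\Psi(y_1/a_i)\,\chi\Big(\frac{y_2}{LW_i}\Big),\qquad b_i=\frac{y_2^2}{W_i^2}\,\chi\Big(\frac{y_2}{LW_i}\Big)\tag{12}$$
are realized for $0\le i\le k-1$. Each $b_i$ is negligible.

For $i=0$, use Lemma B.4 with $a=a_0$ and $e=(1,0)$. Its pair satisfies $b\le Cb_0$, since $\beta$ vanishes to second order on the axis. It also satisfies $|u-u_0|\le\eta+C_\eta b_0$.

At step $i$ we use a product map $T=(T_1,T_2)$. Let $T_1$ be the rescaling by $L$ of a fixed odd circle diffeomorphism, with slope $m/a_i$ on $|y_1|\le a_iL/(50m)$. Its potentials are negligible. Let $T_2(y_2)=S\Theta(y_2/S)$, where $E\ge1$, $8ES\le P$, and $\Theta$ is odd with
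$$\Theta'(x)=1+E\chi(x)-\tfrac12\chi\big(x/(2E)\big).$$
This map has the following properties:

- $\Theta'\ge1/2$ everywhere;
- $\Theta'=E+1/2$ on $[-1,1]$;
- $\Theta'\le1$ outside $[-2,2]$;
- $\Theta$ is the identity outside $[-4E,4E]$.

A potential $\psi$ of $\Theta$ satisfies $\psi'=(\Theta-\mathrm{id})\circ((1-\tau)\mathrm{id}+\tau\Theta)^{-1}$. Hence $|\psi''|\le CE$ and $|\psi^{(5)}|\le CE^4$, with supports in $[-4E,4E]$. It follows that $|\hat\psi(\omega)||\omega|^s\le CE^5(1+|\omega|)^{s-5}$. The potentials of $T_2$ therefore have $A\le CE^5S^{2-s}$, and
$$T\text{ is cheap whenever }E^5S^{2-s}\to0.\tag{13}$$

For $i<k-1$, take $S=2LW_i$ and determine $E$ by $1-t+t(E+\frac12)=L^\epsilon$. Then (13) holds, and $u_i\circ T^{-1}$ is an initial wave. The transport rule gives exactly $(u_{i+1},b_{i+1})$.

The last step expands only the part where (12) is accurate. Take $i=k-1$, $S=W/L$ and $E=L^5$. Again (13) holds, by the choice of $k$. The initial wave $v=\Psi(y_1/m)\chi(2y_2/(ES))$ satisfies $0\le v\circ T\le u_{k-1}$. Lemma B.3 therefore gives, for any $\eta>0$ and large $L$,
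$$[h]\le R+\eta,\qquad v\circ T-\eta\le h\circ Z\le u_{k-1}+Cb_{k-1}+\eta.$$

Let $I=Z_2([-2S,2S])$, so $|I|=3tES+O(S)$. Where $z_2\notin I$ we have $Z_2'\le1$. Also $\int(u_{k-1}+Cb_{k-1})\,dy_2=O(L^3W)=o(P)$. This region thus contributes at most $\eta+o(1)$, in absolute value, to the mean in (9).

Where $z_2\in I$ we have $b_{k-1}\circ Z^{-1}\le4/L^2$. Thus
$$\rho(z_2)\Psi(z_1)-\eta\le h(z)\le\Psi(z_1)+2\eta,\qquad \rho=\chi\Big(\frac{2\,T_2\circ Z_2^{-1}}{ES}\Big),\qquad\int_I\rho\ge\tfrac32tES.$$
The function $(1+\cos)\cos$ has mean $1/2$ and minimum $-1/4$. The $\theta$-average of $h\cos2\pi(z_1+\theta)$ in this region is therefore at least
$$\chi(100mz_1/L)\Big(\frac\rho2-\frac{1-\rho}4\Big)-2\eta.$$
Integrate, apply (9), and let $L\to\infty$ and then $\eta\to0$. This gives
$$C_0m^{-s}=R\ge\frac3{100m}\cdot\frac{3t}{80}\ge\frac1{4000\,k\,m^2}.$$
Since $C_0$ and $k$ are independent of $m$ and $s>2$, this fails for large $m$. ∎

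## C Proof of Theorem 3.1

Fix $s\in(2,3)$. For a large integer $N$, rescale $\mathcal X$ to $\mathbb R^d/N\mathbb Z^d$. By Lemma 3.3, any fixed $\mathbb Z^d$-periodic trigonometric polynomial then has norm $O(N^s)$. For fixed $r$ in the new coordinates, the loss in Lemma 3.2 is $O(N)$.

Call the balls $B(i,1/10)$, $i\in\mathbb Z^d$, the *cores*. For $N$-periodic signs $\varepsilon_i$, put
$$H_\varepsilon(x)=\sum_i\varepsilon_i\chi(10|x-i|),\qquad\Lambda(N)=\max_\varepsilon\|H_\varepsilon\|.$$
We show that one sign per core can be traded for arbitrarily many bits per core, at a bounded factor in norm.

Let $S\subset\mathbb R^d$ be $\mathbb Z^d$-periodic, locally finite, and independent of $N$. Consider a uniformly bounded family of $N$-periodic data $a:S\to\mathbb R$. Call it *attained at level* $R_N$ if, for every $\eta>0$, there is $C$ such that, for all large $N$, each member has an $h$ with
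$$\|h\|\le R_N+CN^s,\qquad|h(z)-a(x)|\le\eta+C|z-x|\quad(x\in S,\ z\in\mathbb R^d).$$
Convex combinations preserve the level. So does adding fixed $\mathbb Z^d$-periodic data, by trigonometric interpolation.

**Lemma C.1.** *Let $a$ on $S$ and $b$ on $S'$ be attained at level $R_N$, with $b(y)-a(x)\le k_r(x,y)$. For each $\eta>0$, there are $h$ with $\|h\|\le R_N+O(N^s)$ and*
$$b(y)-2^{p-1}k_r(y,z)-\eta\le h(z)\le a(x)+2^{p-1}k_r(x,z)+\eta$$
*for all $x\in S$, $y\in S'$ and $z$.*

**Proof.** Truncate $k_r$ at a positive upper bound for $b-a$. The truncation is $C'$-Lipschitz in each variable. Let $h_a$ attain $a$ with constants $\eta,C$. Add to it a $\mathbb Z^d$-periodic trigonometric polynomial within $\eta$ of $2\eta+(C+C')\operatorname{dist}(\cdot,S)$.

The sum $f$ is at most $a+4\eta$ on $S$. It satisfies $f(z)\ge a(x)+C'|z-x|$ for a nearest point $x\in S$. Construct $g$ symmetrically from $b$. The pair $(f,g)$ is uniformly bounded and feasible for $k_r$, so Lemma 3.2 applies. ∎

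**Lemma C.2.** *Let $S_1\subset S$ be $\mathbb Z^d$-periodic and contained in the cores. The data equal to $\varepsilon_i$ on $S_1\cap B(i,1/10)$, and to zero on $S\setminus S_1$, are attained at level $\Lambda(N)$.*

**Proof.** Let $S_0$ consist of the points of $S\setminus S_1$ within $1/5$ of $\mathbb Z^d$. Translate $S_0$ by a vector $v$, keeping the other points fixed and carrying the data along. Call the resulting set $S^v$.

Since $d\ge3$, some two-dimensional subspace $F$ contains none of the finitely many nonzero differences of points of $S$ of length at most one. For some $r>0$, the points of $S^v$ are therefore $10r$-separated for every $v\in F$ with $|v|\le1/2$.

Call such a $v$ *good* if the data on $S^v$ are attained at level $\Lambda(N)$. Every $v$ with $|v|=1/2$ is good: the moved points lie outside the support of $H_\varepsilon$, so $H_\varepsilon$ itself attains the data.

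Suppose $v,v'$ are good and $|v-v'|\le r$. Add $\kappa=(|v-v'|/r)^p$ to the data at the moved points of $S^{v'}$. The hypothesis of Lemma C.1 holds with equality for corresponding points of $S^v$ and $S^{v'}$. It holds for all other pairs by separation.

At the points of $S^{(v+v')/2}$, the two bounds in that lemma agree up to $2\eta$. They give the original data, plus $\kappa/2$ at moved points. The bounds are locally Lipschitz and $h$ is bounded, so these data are attained. After subtracting the periodic correction, we see that $(v+v')/2$ is good.

Taking midpoints of chords, a good circle of radius $\rho$ gives a good circle of radius $\rho'$ whenever $0\le\rho^2-\rho'^2\le r^2/4$. Finitely many steps reach $v=0$. ∎

**Lemma C.3.** *Fix $m\ge1$ and small $\eta>0$. For large $N$, every $N$-periodic, $m$-Lipschitz function $u$ with $|u|\le1$ and support in the cores is uniformly within $6\eta$ of some $h$ with*
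$$\|h\|\le4\Lambda(N)+C_{m,\eta}N^s.$$

**Proof.** Let $u_1,\dots,u_Q$ be an $\eta$-net of such functions on one core, extended $\mathbb Z^d$-periodically. Choose labels $l_i$ with $|u-u_{l_i}|\le\eta$ on core $i$.

Let $r=\eta/(2m)$, so that $u(y)-u(x)\le\eta+k_r(x,y)$. Choose $\rho\le r$ with $2^{p-1}(\rho/r)^p\le\eta$. Choose a periodic set $S$ and a periodic labelling $l:S\to\{1,\dots,Q\}$ such that every ball of radius $\rho$ contains every label.

For $x\in S$ in core $i$, put $I(x)=\mathbf 1\{l(x)\ne l_i\}$. Put $I=0$ outside the cores. For independent uniform signs $\varsigma_1,\dots,\varsigma_Q$,
$$\mathbf 1\{l(x)=l_i\}=2\,\mathbb E\big[\varsigma_{l_i}\mathbf 1\{\varsigma_{l(x)}=1\}\big].$$
The data inside the expectation are of the form in Lemma C.2. Hence $I$ is attained at level $2\Lambda(N)$, and
$$a(x)=u_{l(x)}(x)+2I(x)+2\eta,\qquad b(x)=u_{l(x)}(x)-2I(x)-2\eta$$
are attained at level $4\Lambda(N)$.

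On $S$ we have $a\ge u+\eta$ and $b\le u-\eta$, so Lemma C.1 applies. Every $z$ is within $\rho$ of a point $x\in S$ with $I(x)=0$. At that point, $a$ and $b$ are within $3\eta$ of $u(x)$. The two bounds of Lemma C.1 give $|h(z)-u(z)|\le6\eta$. ∎

We can now finish the proof. Let $V(N)$ be the supremum of $\|u\|$ over trigonometric polynomials on $\mathcal X$ with frequencies in $[-N,N]^d$ and $|u|\le1$. Lemma 3.3 gives $V(N)=O(N^{s+d})$. In the rescaled coordinates all derivatives of $H_\varepsilon$ are uniformly bounded, so a dyadic Fourier decomposition gives
$$\Lambda(N)\le C_d\sum_{j\ge0}2^{-(d+4)j}V(2^jN).\tag{14}$$

Take a competitor $u$ for $V(mN)$. By Bernstein's inequality, it is $C_dm$-Lipschitz after rescaling. A fixed periodic partition of unity splits it into $C_d$ pieces, each supported in a translate of the cores. By Lemma C.3, $u$ is within $\eta$ of a function of norm at most $C_d\Lambda(N)+C_{m,\eta}N^s$.

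Convolve with the de la Vallée Poussin kernel that reproduces degree $mN$, has degree at most $2mN$, and has $L^1$ norm at most $3^d$. This gives
$$V(mN)\le C_d\Lambda(N)+3^d\eta V(2mN)+C_{m,\eta}N^s.\tag{15}$$

For $J\ge1$, put
$$A_J=\sup_{N\ge1}\frac{V(N)}{N^s(1+N/J)^d}<\infty.$$
Insert (14) into (15), and round each large degree up to a multiple of $m$. Absorbing the finitely many small degrees into the constant, we obtain
$$A_J\le C_d(m^{-s}+\eta)A_J+C_{m,\eta},$$
with constants independent of $J$. Choose $m$ large and $\eta$ small, and let $J\to\infty$. Then $V(N)=O(N^s)$.

Finally, let $s'>s$. Each $f\in C^{s'}$ is a sum of trigonometric polynomials of degree at most $2^j$ and size $O(2^{-js'}\|f\|_{C^{s'}})$. Hence $\|f\|\le C\|f\|_{C^{s'}}$. Since $s\in(2,3)$ was arbitrary, Theorem 3.1 follows. ∎
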